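\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lor}[1]{\mathcal{L}_2^{#1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Non-Lorentz homogeneous cones in dimension $n\geq 3$ have a proper face of dimension at least $\frac{n+1}{2}-\log_2 n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ito and Louren\c{c}o proved that a homogeneous cone of dimension $n\geq 3$ whose proper faces have dimension at most one is a Lorentz cone. For every $n\geq 3$, we determine exactly how far the number one can be raised. The threshold is expressed through the Hurwitz--Radon function. It is at least $\frac{n+1}{2}-\log_2 n$, and equals this number rounded up for infinitely many $n$. We also find the least possible dimension of a largest proper face when the rank is prescribed: exactly for even rank, and up to a term of order $\log n$ for each fixed odd rank $r\geq 3$.
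\end{abstract}

\section{Introduction}
We determine how small the faces of a homogeneous cone can be. All our cones are closed, convex, pointed and finite-dimensional, and $\varphi(\K)$ denotes the largest dimension of a proper face of $\K$. Answering a question of Gowda and Trott \cite{GT14} about $p$-cones, Ito and Louren\c{c}o \cite{IL17} showed that a homogeneous cone of dimension $n\geq 3$ with $\varphi(\K)\leq 1$ is isomorphic to the Lorentz cone $\Lor{n}$. It turns out that this conclusion survives when the faces are allowed almost half of the ambient dimension.

Let $\rho$ be the Hurwitz--Radon function, and put
\begin{equation}\label{eq:beta}
\beta(0)=0,\qquad \beta(t)=\max_{1\leq m\leq t}\,(m+\rho(m))\quad (t\geq 1).
\end{equation}
Theorem~\ref{thm:main} says that, for $n\geq 3$, an $n$-dimensional homogeneous cone $\K\not\cong\Lor{n}$ with $\varphi(\K)=d$ exists if and only if
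\[
d\geq 2\quad\text{and}\quad d+1\leq n\leq d+1+\beta(d-2).
\]
Some values of the upper limit are as follows.
\[
\begin{array}{c|cccccccccccc}
d&2&3&4&5&6&7&8&9&10&11&17&18\\\hline
\text{largest } n&3&6&9&10&15&16&17&18&27&28&34&44
\end{array}
\]
The bound in the title follows, and so does a characterization of the $3\times 3$ Hermitian positive semidefinite cones over $\R$, $\mathbb C$, $\mathbb H$ and $\mathbb O$. Together with $\R^3_+$, they are the only non-Lorentz homogeneous cones of dimension $n\geq 3$ with $\varphi(\K)\leq n/3+1$.

The key step of \cite{IL17} is the inequality $\varphi(\K)\geq r-1$ for homogeneous cones of rank $r$. Since the rank is also the optimal barrier parameter \cite{GT98}, it is natural to ask for the best inequality in terms of both $n$ and $r$. Theorem~\ref{thm:rank} shows that the answer depends on the parity of $r$. For fixed $r\geq 2$, the least value of $\varphi(\K)$ is
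\[
\Big(1-\frac{1}{\lceil r/2\rceil}\Big)\,n+O(\log n).
\]
Thus rank $2h+1$ behaves to first order like rank $2h+2$. For even $r$ we give an exact formula. For odd $r$ we show that the logarithmic term is really present, but for odd $r\geq 5$ we do not determine its best coefficient. As a consequence, homogeneous cones of a given odd rank whose maximal faces all have the same dimension occur in only finitely many dimensions.

Faces of homogeneous cones have been studied by Truong and Tun\c{c}el \cite{TT04} and, through boundary orbits, by Ishi \cite{Is00}. They were described completely by Gouveia, Ito and Louren\c{c}o \cite{GIL}; see also Chua \cite{Ch25}. We rely on that description. Combined with averaging, it gives $\varphi(\K)\geq n+1-2n/r$ at once. This is the right bound for even rank, but for odd rank it has the wrong slope: in rank three it gives $1/3$ instead of $1/2$. We have not found the exact threshold or the odd-rank estimates in the literature. Two further ingredients are not ours. The relation between cones of rank three and sums-of-squares formulas goes back to Vinberg \cite{V63}, and the cones that come from Clifford modules are the special Vinberg cones of Alekseevsky and Cort\'es \cite{AC21}. The restriction on such formulas that we need comes from the work of Lam \cite{La85} and Yiu \cite{Y86,Y94} on quadratic maps between spheres.

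The argument runs as follows. A $T$-algebra defines a weighted graph on $r$ vertices, and the codimensions of the maximal faces are the weighted degrees plus one. Each increasing path with two edges carries a sums-of-squares formula, which forces the third side of the triangle to weigh at least as much as the other two together, up to a logarithmic error. In rank three the error can be controlled exactly. In higher odd rank we add up these inequalities over a suitable antichain, using the fact that incomparable middle vertices contribute orthogonal subspaces.

\section{Preliminaries on convex cones and normed maps}
We regard each cone as a full-dimensional subset of its span. A \emph{face} of $\K$ is a nonempty convex subcone $\F$ such that $x,y\in\K$ and $x+y\in\F$ imply $x,y\in\F$. It is \emph{proper} if $\F\neq\K$, and \emph{maximal} if it is maximal among proper faces. We write $\K\cong\K'$ if a linear bijection maps $\K$ onto $\K'$. The cone $\K$ is \emph{homogeneous} if its linear automorphisms act transitively on its interior. For $n\geq 2$, the Lorentz cone is $\Lor{n}=\{(t,x)\in\R\times\R^{n-1}\mid t\geq\norm{x}_2\}$. It is homogeneous and $\varphi(\Lor{n})=1$.

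\subsection{Normed maps}
Let $X,Y,Z$ be Euclidean spaces of dimensions $a,b,c\geq 0$. A bilinear map $f:X\times Y\to Z$ is a \emph{normed map of size $[a,b,c]$} if $\norm{f(x,y)}=\norm{x}\norm{y}$ for all $x,y$. Restricting $f$ to subspaces of $X$ and $Y$, or enlarging $Z$, gives another normed map. If $a,b\geq 1$, then $c\geq\max\{a,b\}$. If $ab=0$, there is no condition on $c$.

For $m=2^{4i+j}m'$ with $m'$ odd and $0\leq j\leq 3$, let $\rho(m)=8i+2^j$. We use two classical theorems, for which we refer to \cite{Sh00}.
\begin{itemize}
\item (Hurwitz--Radon) For $m\geq 1$, a normed map of size $[a,m,m]$ exists if and only if $a\leq\rho(m)$.
\item (Hurwitz) A normed map of size $[m,m,m]$ with $m\geq 1$ is, up to isometries of the three spaces, the multiplication of $\R$, $\mathbb C$, $\mathbb H$ or $\mathbb O$.
\end{itemize}
From the definition, $\rho(m)\leq m$ and $\rho(m)\leq 2\log_2(2m)$, with equality in the latter when $m=2^{4i+3}$. So the nondecreasing function $\beta$ in \eqref{eq:beta} satisfies
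\begin{equation}\label{eq:betabounds}
t\leq\beta(t)\leq 2t\quad(t\geq 0),\qquad \beta(t)\leq t+2\log_2(2t)\quad(t\geq 1).
\end{equation}

Item (i) below follows from Yiu's theorem on quadratic maps between spheres \cite{Y94}; see also \cite[Chapter 15]{Sh00}. We include a short proof, based on the ideas of Lam and Yiu, for the reader's convenience.

\begin{proposition}\label{prop:yiu}
\begin{enumerate}[label=({\it\roman*})]
\item If there is a normed map of size $[a,b,c]$ with $a,b\geq 1$, then $a+b\leq\beta(c)$.
\item If $s,t$ are integers with $t\geq 0$ and $0\leq s\leq\beta(t)$, there is a normed map of size $[a,b,t]$ with $a+b=s$ and $a,b\leq t$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $f:X\times Y\to Z$ be the map, let $V=X\oplus Y$, and define $F:V\to\R\oplus Z$ by
\[
F(x,y)=(\norm{x}^2-\norm{y}^2,\ 2f(x,y)).
\]
Then $\norm{F(v)}=\norm{v}^2$. Let $B$ be the symmetric bilinear map with $B(v,v)=F(v)$, so that the derivative of $F$ at $u$ is $2B(u,\cdot)$. The coefficients of $s$ and $s^2$ in $\norm{F(u+sv)}^2=\norm{u+sv}^4$ give
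\begin{equation}\label{eq:polar}
\begin{aligned}
\ip{F(u)}{B(u,v)}&=\norm{u}^2\ip{u}{v},\\
2\norm{B(u,v)}^2+\ip{F(u)}{F(v)}&=2\ip{u}{v}^2+\norm{u}^2\norm{v}^2.
\end{aligned}
\end{equation}
Choose a unit vector $u_0$ for which the rank of $B(u_0,\cdot)$ is largest, and put $z=F(u_0)$. The quadratic form $q(v)=\norm{v}^2-\ip{z}{F(v)}$ is nonnegative. Its null space is
\[
W=\{v\in V\mid F(v)=\norm{v}^2z\},
\]
which contains $u_0$. Let $m=\dim W^\perp$. The first coordinate of $F$ takes both signs, so $m\geq 1$. By polarization, $B(u,v)=\ip{u}{v}z$ for $u,v\in W$. By \eqref{eq:polar},
\begin{equation}\label{eq:hidden}
B(u,v)\perp z,\qquad \norm{B(u,v)}^2=\tfrac12\norm{u}^2q(v)\qquad(u\in W,\ v\in W^\perp).
\end{equation}
Since $q$ is positive definite on $W^\perp$, the rank of $B(u_0,\cdot)$ is $m+1$. In particular $m\leq c$.

By the choice of $u_0$, the derivative of $F$ has constant rank near $u_0$. The constant rank theorem gives an open neighborhood $U$ of $u_0$ such that $F(U)$ is a submanifold of dimension $m+1$, whose tangent space at $F(u)$ is $B(u,V)$ for each $u\in U$. Let $T$ be the tangent space at $z$. Every unit vector $u\in W\cap U$ has $F(u)=z$, and hence $B(u,V)=T$. These vectors span $W$, so $B(W,V)\subseteq T$.

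As $z\in T$, the space $T\cap z^\perp$ has dimension $m$. If $W^\perp$ is given the norm $(q/2)^{1/2}$, then \eqref{eq:hidden} says that $B:W\times W^\perp\to T\cap z^\perp$ is a normed map of size $[a+b-m,m,m]$. The Hurwitz--Radon theorem yields $a+b\leq m+\rho(m)\leq\beta(c)$.

(ii) The case $t=0$ is trivial. Otherwise, take $m\leq t$ with $\beta(t)=m+\rho(m)$ and write $s=a+b$ with $0\leq a\leq\rho(m)$ and $0\leq b\leq m$. Then $a,b\leq t$. Restrict a normed map of size $[\rho(m),m,m]$ and enlarge its target.
\end{proof}

\section{$T$-algebras}
We recall Vinberg's framework \cite{V63} in the form used in \cite{GIL}. Consider a finite-dimensional real algebra $\A=\bigoplus_{i,j=1}^r\A_{ij}$, not necessarily associative, with $\A_{ij}\A_{jk}\subseteq\A_{ik}$ and $\A_{ij}\A_{kl}=\{0\}$ for $j\neq k$. Suppose it has a linear involution $*$ with $(ab)^*=b^*a^*$ and $\A_{ij}^*=\A_{ji}$. Write $a_{ij}$ for the component of $a$ in $\A_{ij}$. We call $\A$ a \emph{$T$-algebra of rank $r$} if the following hold for all $a,b,c\in\A$.
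\begin{enumerate}[label=(T\arabic*)]
\item $\A_{ii}=\R e_i$, where $e_i^2=e_i\neq 0$.
\item $e_ia_{ij}=a_{ij}=a_{ij}e_j$.
\item $\tr(ab)=\tr(ba)$, where $\tr$ is the linear form that equals $1$ on each $e_i$ and vanishes on $\A_{ij}$ for $i\neq j$.
\item $\tr((ab)c)=\tr(a(bc))$.
\item $\tr(aa^*)>0$ if $a\neq 0$.
\item $a_{ij}(b_{jk}c_{kl})=(a_{ij}b_{jk})c_{kl}$ for $i\leq j\leq k\leq l$.
\item $a_{ij}(b_{jk}b_{lk}^*)=(a_{ij}b_{jk})b_{lk}^*$ for $i\leq j\leq k$ and $l\leq k$.
\end{enumerate}
Then $e_i^*=e_i$, and $\ip{a}{b}=\tr(ab^*)$ is an inner product. Let $\K(\A)$ be the closed cone of all $tt^*$, where $t\in\bigoplus_{i\leq j}\A_{ij}$ has nonnegative diagonal coefficients. For $I\subseteq\{1,\ldots,r\}$, the subalgebra $\bigoplus_{i,j\in I}\A_{ij}$ is a $T$-algebra of rank $|I|$, and we denote its cone by $\F_I$.

\begin{theorem}\label{thm:known}
\begin{enumerate}[label=({\it\roman*})]
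\item \textup{(Vinberg \cite{V63})} $\K(\A)$ is a homogeneous cone that spans $\{a\in\A\mid a=a^*\}$. Every homogeneous cone is isomorphic to some $\K(\A)$, and the rank of $\A$ depends only on the cone.
\item \textup{(Gouveia, Ito and Louren\c{c}o \cite[Theorem 3.8]{GIL})} Each $\F_I$ is a face of $\K(\A)$, and every face is the image of some $\F_I$ under an automorphism of $\K(\A)$. In particular, proper faces are homogeneous cones of strictly smaller rank.
\end{enumerate}
\end{theorem}

For $i\neq j$, put $n_{ij}=n_{ji}=\dim\A_{ij}$, and let $w_i=\sum_{j\neq i}n_{ij}$. If $n=\dim\K(\A)$, then
\begin{equation}\label{eq:count}
n-r=\sum_{i<j}n_{ij}=\frac12\sum_{i=1}^rw_i.
\end{equation}

\begin{proposition}\label{prop:faces}
Let $\K=\K(\A)$ have dimension $n$ and rank $r\geq 2$. The dimensions of the maximal faces of $\K$ are the numbers $n-1-w_i$. Consequently,
\begin{equation}\label{eq:phi}
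\varphi(\K)=n-1-\min_iw_i\ \geq\ n+1-\frac{2n}{r}.
\end{equation}
If $r=3$, then $\varphi(\K)=2+\max\{n_{12},n_{23},n_{13}\}$.
\end{proposition}
\begin{proof}
The face $\F_{\{1,\ldots,r\}\setminus\{i\}}$ has dimension $n-1-w_i$ and rank $r-1$. It is maximal, because the rank increases strictly along a chain of faces. Every proper $\F_I$ lies in one of these faces, so by Theorem~\ref{thm:known} every maximal face is the image of one of them under an automorphism. The remaining claims follow from \eqref{eq:count}.
\end{proof}

The next two properties are standard consequences of the axioms.

\begin{proposition}\label{prop:products}
Let $i<j<k$.
\begin{enumerate}[label=({\it\roman*})]
\item The product $\A_{ij}\times\A_{jk}\to\A_{ik}$ is a normed map.
\item If $i<l<k$, $l\neq j$ and $n_{jl}=0$, then $\A_{ij}\A_{jk}$ is orthogonal to $\A_{il}\A_{lk}$.
\end{enumerate}
\end{proposition}
\begin{proof}
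Let $x\in\A_{ij}$, $y\in\A_{jk}$, $x'\in\A_{il}$ and $y'\in\A_{lk}$, where either $l\neq j$, or $l=j$ and $y'=y$. By (T4) and (T7),
\[
\ip{xy}{x'y'}=\tr\big(((xy)y'^*)x'^*\big)=\ip{x(yy'^*)}{x'}.
\]
For (i), take $l=j$, $x'=x$, $y'=y$ and use $yy^*=\norm{y}^2e_j$. For (ii), note that $yy'^*\in\A_{jl}=\{0\}$.
\end{proof}

Conversely, normed maps that share a single middle index can be assembled into a $T$-algebra. This will supply our examples of odd rank.

\begin{proposition}\label{prop:construct}
Let $h\geq 1$, $r=2h+1$, $j=h+1$, $P=\{1,\ldots,h\}$ and $Q=\{h+2,\ldots,r\}$. Suppose that we are given Euclidean spaces $\A_{ij},\A_{jk},\A_{ik}$ and normed maps $f_{ik}:\A_{ij}\times\A_{jk}\to\A_{ik}$ for all $i\in P$, $k\in Q$. Then there is a $T$-algebra of rank $r$ with these blocks and products, whose other blocks above the diagonal are zero. Moreover, a $T$-algebra of rank three is determined up to isomorphism by its normed map $\A_{12}\times\A_{23}\to\A_{13}$.
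\end{proposition}
\begin{proof}
Let the blocks below the diagonal be isometric copies, identified through $*$, of those above it. Let $\A_{\lambda\lambda}=\R e_\lambda$ with $e_\lambda=e_\lambda^*$ of norm one, and let $\A$ be the orthogonal sum of all blocks.

We define a trilinear form $\tau$ on $\A$. It vanishes on each triple of blocks that is not of the form $\A_{\lambda\mu}\times\A_{\mu\nu}\times\A_{\nu\lambda}$. On the others it is specified by the symmetries
\begin{equation}\label{eq:sym}
\tau(x,y,z)=\tau(y,z,x)=\tau(z^*,y^*,x^*)
\end{equation}
and the rules
\begin{align*}
\tau(e_\lambda,y,z^*)&=\ip{y}{z}&&(y,z\in\A_{\lambda\nu}),\\
\tau(x,y,z^*)&=\ip{f_{ik}(x,y)}{z}&&(x\in\A_{ij},\ y\in\A_{jk},\ z\in\A_{ik},\ i\in P,\ k\in Q).
\end{align*}
This is consistent: the first rule respects \eqref{eq:sym}, and \eqref{eq:sym} permutes the six orderings of three distinct indices simply transitively. Any other set of three distinct indices involves a zero block.

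Define the product by $\ip{xy}{z^*}=\tau(x,y,z)$. It respects the grading, and \eqref{eq:sym} gives $(xy)^*=y^*x^*$. The first rule gives (T1), (T2) and $\tr(xy)=\ip{x}{y^*}$, whence (T3) and (T5). Also $\tr((xy)z)=\tau(x,y,z)$, so cyclic symmetry gives (T4).

Axioms (T6) and (T7) are immediate when one of the three factors is zero or lies in a diagonal block. The only index that is both the column index of one nonzero block above the diagonal and the row index of another is $j$. So no case of (T6) remains, and in (T7) it remains to check
\[
x(yz^*)=(xy)z^*\qquad(x\in\A_{ij},\ y\in\A_{jk},\ z\in\A_{lk}),
\]
where $i\in P$, $k\in Q$, $l\in P\cup\{j\}$, and $z=y$ if $l=j$. If $l=i$, both sides equal $\tau(x,y,z^*)e_i$. If $l\in P\setminus\{i\}$, both lie in $\A_{il}=\{0\}$. If $l=j$, then for all $x'\in\A_{ij}$, since $f_{ik}$ is normed,
\[
\ip{(xy)y^*}{x'}=\ip{xy}{x'y}=\norm{y}^2\ip{x}{x'}=\ip{x(yy^*)}{x'}.
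\]

Finally, in any $T$-algebra of rank three, the form $\tr((xy)z)$ satisfies \eqref{eq:sym} and the two rules. So the algebra is the one just constructed from its normed map.
\end{proof}

\section{Main results}
\subsection{The exact threshold}

\begin{theorem}\label{thm:main}
Let $n\geq 3$ and $d$ be integers. There is a homogeneous cone $\K\not\cong\Lor{n}$ of dimension $n$ with $\varphi(\K)=d$ if and only if
\[
d\geq 2\quad\text{and}\quad d+1\leq n\leq d+1+\beta(d-2).
\]
When these conditions hold, $\K$ can be chosen of rank three.
\end{theorem}
\begin{proof}
Let $\K=\K(\A)$ be such a cone. Clearly $d+1\leq n$. A homogeneous cone of rank at most two and dimension at least three is a Lorentz cone \cite[Proposition 6]{IL17}, so $r\geq 3$.

If $r\geq 4$, then \eqref{eq:phi} gives $d\geq n/2+1>2$. By \eqref{eq:betabounds},
\begin{equation}\label{eq:rank4}
n\leq 2d-2<d+1+\beta(d-2).
\end{equation}

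If $r=3$, put $a=n_{12}$, $b=n_{23}$, $c=n_{13}$ and $t=\max\{a,b,c\}$. By Proposition~\ref{prop:faces}, $d=t+2\geq 2$. If $ab=0$, then $a+b\leq t\leq\beta(t)$. Otherwise, Propositions~\ref{prop:products} and~\ref{prop:yiu} give $a+b\leq\beta(c)\leq\beta(t)$. In both cases
\[
n=3+c+(a+b)\leq 3+t+\beta(t)=d+1+\beta(d-2).
\]

Conversely, suppose that the conditions hold, and put $t=d-2$ and $s=n-d-1$. Then $0\leq s\leq\beta(t)$, so Proposition~\ref{prop:yiu} provides a normed map of size $[a,b,t]$ with $a+b=s$ and $a,b\leq t$. By Proposition~\ref{prop:construct} with $h=1$, it defines a homogeneous cone $\K$ of rank three and dimension $3+s+t=n$. By Proposition~\ref{prop:faces}, $\varphi(\K)=t+2=d$. Since $d\geq 2$, this is not a Lorentz cone.
\end{proof}

\begin{corollary}\label{cor:bounds}
Let $\K\not\cong\Lor{n}$ be a homogeneous cone of dimension $n\geq 3$.
\begin{enumerate}[label=({\it\roman*})]
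\item $\varphi(\K)\geq\frac{n+1}{2}-\log_2n$. For infinitely many $n$, some such cone has $\varphi(\K)=\lceil\frac{n+1}{2}-\log_2n\rceil$.
\item $\varphi(\K)\geq\frac n3+1$. Equality holds if and only if $\K$ is isomorphic to $\R^3_+$ or to the cone of $3\times3$ Hermitian positive semidefinite matrices over $\R$, $\mathbb C$, $\mathbb H$ or $\mathbb O$.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $d=\varphi(\K)$ and $t=d-2$.

(i) We may assume $d\leq n/2$. Then $t\geq 1$, because $d=2$ forces $n=3$, and also $2t\leq n$. Theorem~\ref{thm:main} and \eqref{eq:betabounds} give
\[
n\leq 2d-1+2\log_2(2t)\leq 2d-1+2\log_2n,
\]
which is the inequality. For $m=2^{4i+3}$, the cone of a normed map of size $[\rho(m),m,m]$ has
\[
n=2m+\rho(m)+3,\qquad \varphi=m+2=\frac{n+1}{2}-\log_2(2m).
\]
Since $2m<n<4m$, this value of $\varphi$ exceeds the bound by less than one.

(ii) Theorem~\ref{thm:main} and $\beta(t)\leq 2t$ give $n\leq 3d-3$. Suppose that equality holds. By \eqref{eq:rank4} the rank is three. Then $n_{12}+n_{23}+n_{13}=n-3=3t$, and each summand is at most $t$, so all three equal $t$. If $t=0$, then $\K\cong\R^3_+$. Otherwise, Hurwitz's theorem gives $t\in\{1,2,4,8\}$, and together with Proposition~\ref{prop:construct} it shows that $\K$ is determined by $t$. The five listed cones are homogeneous and have $n=3t+3$ and $\varphi=t+2$ for $t=0,1,2,4,8$, respectively \cite{FK94}. So they are exactly the equality cases.
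\end{proof}

\subsection{Cones of prescribed rank}
By \eqref{eq:count}, we always have $n-r\geq\frac r2\min_iw_i$. The next result shows that, for odd $r$, the factor $r/2$ can be rounded up at a logarithmic cost.

\begin{proposition}\label{prop:odd}
Let $\K(\A)$ have dimension $n$ and rank $r=2h+1\geq 3$, and let $w=\min_iw_i$. Then
\[
n-r\geq(h+1)w-2h^2\log_2n.
\]
\end{proposition}
\begin{proof}
Put $\varepsilon=2\log_2n$. We may assume that $(h+1)w>h^2\varepsilon$, since otherwise there is nothing to prove.

Write $i\prec k$ if $i<k$ and $n_{ik}>0$. By Proposition~\ref{prop:products}(i), this relation is transitive. Two distinct indices $j,l$ are incomparable exactly when $n_{jl}=0$. For $i\prec j\prec k$, let $c_{ijk}$ be the dimension of the span of $\A_{ij}\A_{jk}$. We claim that
\begin{equation}\label{eq:triangle}
c_{ijk}\geq\max\{n_{ij},n_{jk}\},\qquad c_{ijk}\geq n_{ij}+n_{jk}-\varepsilon.
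\end{equation}
Indeed, writing $a=n_{ij}$, $b=n_{jk}$ and $c=c_{ijk}$, we have a normed map of size $[a,b,c]$ with $a,b\geq 1$. This gives the first inequality. The second is clear if $a+b\leq c$. Otherwise $2c<a+b+c\leq n$, and Proposition~\ref{prop:yiu} and \eqref{eq:betabounds} give $a+b\leq c+2\log_2(2c)\leq c+\varepsilon$.

Furthermore, if $J$ is a set of pairwise incomparable indices and $i\prec k$, then Proposition~\ref{prop:products}(ii) gives
\begin{equation}\label{eq:antichain}
n_{ik}\geq\sum_{j\in J:\ i\prec j\prec k}c_{ijk}.
\end{equation}

For each $j$, let
\[
D_j=\{i\mid i\prec j\},\qquad U_j=\{k\mid j\prec k\},\qquad p_j=|D_j|.
\]
Among the $2h+1$ indices, at least $h+1$ satisfy $|D_j|\leq|U_j|$, or at least $h+1$ satisfy $|D_j|\geq|U_j|$. The rest of the proof uses only \eqref{eq:count}, \eqref{eq:triangle} and \eqref{eq:antichain}, which keep their form when the order is reversed. So we may assume that $L=\{j\mid |D_j|\leq|U_j|\}$ has at least $h+1$ elements.

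Let $J$ be the set of maximal elements of $L$ with respect to $\prec$. They are pairwise incomparable, and $L$ is covered by the sets $\{j\}\cup D_j$ with $j\in J$. Therefore
\begin{equation}\label{eq:cover}
\sum_{j\in J}(1+p_j)\geq h+1.
\end{equation}
Also $p_j\leq h$ for $j\in J$, because $2p_j\leq|D_j|+|U_j|\leq 2h$.

We now estimate $n-r=\sum_{i<k}n_{ik}$. The pairs that meet $J$ contribute exactly $\sum_{j\in J}w_j$, since $n_{jl}=0$ for distinct $j,l\in J$. If $i\prec j\prec k$ for some $j\in J$, then neither $i$ nor $k$ belongs to $J$. Applying \eqref{eq:antichain} to these pairs, we obtain
\begin{equation}\label{eq:total}
n-r\geq\sum_{j\in J}\Big(w_j+\sum_{i\in D_j}\sum_{k\in U_j}c_{ijk}\Big).
\end{equation}
Fix $j\in J$ and choose $U'\subseteq U_j$ with $|U'|=p_j$, which is possible because $j\in L$. Use the second inequality of \eqref{eq:triangle} for $k\in U'$, and $c_{ijk}\geq n_{jk}$ for the other $k$. This gives
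\[
\sum_{i\in D_j}\sum_{k\in U_j}c_{ijk}\geq p_j\sum_{i\in D_j}n_{ij}+p_j\sum_{k\in U_j}n_{jk}-p_j^2\varepsilon=p_jw_j-p_j^2\varepsilon.
\]
Since $p^2/(1+p)$ is increasing for $p\geq 0$, it follows from \eqref{eq:total} and \eqref{eq:cover} that
\[
n-r\geq\sum_{j\in J}(1+p_j)\Big(w-\frac{p_j^2\,\varepsilon}{1+p_j}\Big)\geq(h+1)\Big(w-\frac{h^2\varepsilon}{h+1}\Big).\qedhere
\]
\end{proof}

For $n\geq r\geq 2$, let $\Phi(n,r)$ be the least value of $\varphi(\K)$ over all homogeneous cones of dimension $n$ and rank $r$.

\begin{theorem}\label{thm:rank}
Let $h\geq 1$.
\begin{enumerate}[label=({\it\roman*})]
\item For all $n\geq 2h$, we have $\Phi(n,2h)=n+1-\lfloor n/h\rfloor$.
\item For all $n\geq 2h+1$,
\[
n+1-\frac{n+1}{h+1}-\frac{2h^2}{h+1}\log_2n\ \leq\ \Phi(n,2h+1)\ \leq\ n+1-\Big\lfloor\frac{n+1}{h+1}\Big\rfloor.
\]
\item For infinitely many $n$,
\[
\Phi(n,2h+1)\ \leq\ n+1-\frac{n+1}{h+1}-\frac{2h}{h+1}\log_2\frac{n}{(h+1)^2}.
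\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The lower bound is \eqref{eq:phi}, rounded up. Take a product of $h$ Lorentz cones whose dimensions are $\lfloor n/h\rfloor$ or $\lceil n/h\rceil$ and add up to $n$. It has rank $2h$. A largest proper face is obtained by replacing a smallest factor with one of its extreme rays, and has dimension $n+1-\lfloor n/h\rfloor$.

(ii) Let $r=2h+1$, so that $\frac{n-r}{h+1}=\frac{n+1}{h+1}-2$. The lower bound follows from Proposition~\ref{prop:odd} and $\varphi=n-1-w$.

For the upper bound, use the notation of Proposition~\ref{prop:construct}. Distribute $n-r$ as evenly as possible among the $h+1$ numbers $n_{jr}$ and $n_{i,i+j}$, $i\in P$, and let all other blocks above the diagonal be zero. The required normed maps exist trivially, since $n_{ij}=0$ for $i\in P$. These $h+1$ pairs cover all indices, so $w\geq\lfloor\frac{n+1}{h+1}\rfloor-2$. The claim follows from \eqref{eq:phi}.

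(iii) Let $m=2^{4s+3}$ with $s\geq 0$, and let $a=\rho(m)=2\log_2(2m)$. For $i\in P$ and $k\in Q$, set
\[
n_{ij}=a,\qquad n_{jk}=m,\qquad n_{ik}=\begin{cases}m&\text{if }k=i+j,\\ m+a&\text{otherwise.}\end{cases}
\]
The Hurwitz--Radon theorem provides the normed maps required by Proposition~\ref{prop:construct}. In the resulting algebra, since $m\geq a$,
\[
w_j=w_i=h(m+a),\qquad w_k=(h+1)m+(h-1)a\geq h(m+a).
\]
Thus $w=h(m+a)$, and
\[
n-r=h(h+1)m+h^2a=(h+1)w-ha.
\]
By \eqref{eq:phi},
\[
\varphi=n-1-w=n+1-\frac{n+1}{h+1}-\frac{2h}{h+1}\log_2(2m).
\]
It remains to note that $n\leq 2h+1+(2h^2+h)m\leq 2m(h+1)^2$, and that $n\to\infty$ as $s\to\infty$.
\end{proof}

The coefficients of $\log_2n$ in (ii) and (iii) agree for $h=1$, where Theorem~\ref{thm:main} gives the exact answer. For $h\geq 2$ they differ by a factor of $h$, and we leave the best coefficient open.

We end with a consequence of the difference between the two parities. The product of $h$ copies of one Lorentz cone has rank $2h$ and arbitrarily large dimension, and its maximal faces all have the same dimension. In odd rank, these properties cannot occur together.

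\begin{corollary}
Let $\K$ be a homogeneous cone of dimension $n$ and rank $r=2h+1\geq 3$ whose maximal faces all have the same dimension. Then $n\leq r(1+2h^2\log_2n)$. In particular, $n=O(r^3\log r)$.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:faces}, all the $w_i$ have a common value $w$, so $n-r=(h+\frac12)w$ by \eqref{eq:count}. Proposition~\ref{prop:odd} then gives $w/2\leq 2h^2\log_2n$. Since $n=r(1+w/2)$, the result follows.
\end{proof}

\end{document}
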